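# Support Stability Beyond Correlation Decay: A Sharp $k^{1/6}$ Separation Law for Half-Space EEG

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating current sources from surface voltages is a basic inverse problem in brain imaging. Bernstein, Liu, Papadaniil and Fernandez-Granda showed that, in one-dimensional separable problems whose correlations and their derivatives decay, convex programming recovers any number of sources lying a fixed number of correlation widths apart. They proposed an extension of their dual certificate to electroencephalography (EEG). We determine how far this extension goes in an idealized model: dipoles normal to the surface of a homogeneous half-space, observed on the whole surface and fitted by least squares. Separation is measured in units of source depth. With unit-norm features, the worst-case separation at which the certificate is valid for $k$ sources has order $\sqrt k$. Our main result is that every positive $C^2$ weighting of the total-variation norm, chosen independently of the data, needs separation of order at least $k^{1/6}$. An explicit weight, which depends on $k$ and is roughly the square root of the lead-field norm, attains this order. The same rates govern support stability, the property that weak regularization returns exactly one atom near each source and no others.

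## 1 Introduction

### 1.1 Source Localization as a Separable Nonlinear Inverse Problem

In a separable nonlinear (SNL) inverse problem, one observes a linear combination of features that depend nonlinearly on unknown parameters. In EEG the parameters are the positions of current dipoles. The features, called lead fields, are the voltages that the dipoles produce on the scalp.

We study a model in which depth plays an explicit role. The conductor is the half-space $\mathbb H=\{\theta=(x,z):x\in\mathbb R^2,\ z>0\}$. Up to a constant factor, a dipole at $\theta$ normal to the insulating boundary produces the surface potential
$$g_\theta(t)=\frac{z}{2\pi(|t-x|^2+z^2)^{3/2}},\qquad t\in\mathbb R^2 .$$
The goal is to estimate distinct positions $\theta_i=(x_i,z_i)$ and nonzero real amplitudes $m_i$ from $y=\sum_{i=1}^km_ig_{\theta_i}\in L^2(\mathbb R^2)$.

### 1.2 Reformulation as a Weighted Sparse-Recovery Problem

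Write $\mu=\sum_im_i\delta_{\theta_i}$ and $\Phi\nu=\int g_\theta\,d\nu(\theta)$, so that $y=\Phi\mu$. A *weight* is a positive $C^2$ function $w$ on $\mathbb H$. It defines the weighted total-variation norm $\|\nu\|_w=\int w\,d|\nu|$. We consider the programs
$$\text{minimize }\ \|\nu\|_w\quad\text{subject to }\ \Phi\nu=y,\tag{1.1}$$
$$\text{minimize }\ \tfrac12\|\Phi\nu-y-e\|_2^2+\lambda\|\nu\|_w ,\tag{1.2}$$
over finite signed measures with compact support in $\mathbb H$. Here $e\in L^2$ is noise and $\lambda>0$.

The weight compensates for the weak signals of deep sources. Since $\|g_\theta\|_2=(\sqrt{8\pi}\,z)^{-1}$, normalizing the features amounts to choosing $w=1/z$. The weights $z^{-\gamma}$ correspond to other powers of the lead-field norm.

### 1.3 Separation and Correlation Decay

Bernstein, Liu, Papadaniil and Fernandez-Granda [1] prove exact recovery for one-dimensional SNL problems under a separation condition that adapts to the local width of the correlation function. The required number of widths does not depend on $k$. Their proof builds a dual certificate from correlation functions and their derivatives. In [1, Section 3.5] they formulate the construction in higher dimensions, display a valid certificate for three EEG sources, and leave its analysis open.

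In our model the correlation between the normalized features at $\theta=(x,z)$ and $\eta=(x',z')$ is
$$\rho_\theta(\eta)=\frac{4zz'(z+z')}{\big(|x-x'|^2+(z+z')^2\big)^{3/2}} .$$
Its width is proportional to the depth. Following the correlation-aware separation of [1, Section 4.1], we call $\mu$ *$\Delta$-separated* if
$$|\theta_i-\theta_j|\ge\Delta\max(z_i,z_j)\qquad(i\ne j).$$
The sources then have pairwise correlations at most $8\Delta^{-3}$. At a common depth the correlations decay cubically, which is summable in the plane. One might therefore expect a constant $\Delta$ to suffice, at least for a well-chosen weight.

### 1.4 Beyond Correlation Decay: The Role of Depth

We show that no weight makes the certificate valid at constant separation, and we find the best possible rate.

The rate has a simple heuristic explanation. A lattice of $k$ sources with spacing $\Delta$ at depth one fills a square of side $M=\Delta\sqrt k$. Each source contributes about $M^{-2}$ to the unnormalized certificate at depth $M$. The total, about $\Delta^{-2}$, must stay below the weight at that depth, so the weight must decay slowly. On the other hand, a single source forces the weight to decay at least as fast as $z^{-1/2}$. These demands are compatible only if $\Delta^{-2}\lesssim M^{-1/2}$, that is, if $\Delta\gtrsim k^{1/6}$.

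A proof for all weights has two further difficulties. A weight may vary horizontally in an arbitrary way, and a weight that behaves like $z^{-3/2}$ cancels the contribution of order $M^{-2}$.

### 1.5 Organization

Section 2 states the results and discusses earlier work. The main lower bound is Theorem 2.2. Section 3 contains the proofs, with two supporting arguments deferred to the appendix. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Main Results

### 2.1 Certificates and Support Stability

For $q\in L^2$ let $u_q(\theta)=\langle q,g_\theta\rangle$. This is the harmonic extension of $q$ to $\mathbb H$. The *jet* of a function at a point consists of its value and gradient there.

Let $\Theta=\{\theta_1,\dots,\theta_k\}$ and $\xi_i=\operatorname{sign}m_i$. The *correlation-based interpolant* of $\mu$ is the function $u=u_{q_0}$ that satisfies
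$$u(\theta_i)=\xi_iw(\theta_i),\qquad\nabla u(\theta_i)=\xi_i\nabla w(\theta_i),\qquad i=1,\dots,k,\tag{2.1}$$
with $q_0$ in the span of the $g_{\theta_i}$ and their first derivatives in $\theta$. It exists and is unique (Section 3.2). We call it *valid* if $|u|\le w$ on $\mathbb H$. For $w=1/z$, the ratio $u/w$ is exactly the function $Q$ of [1, Section 3.5].

Validity is necessary for the following property of the estimator itself.

**Definition 2.1.** The measure $\mu$ is *support-stable* for $w$ if there are $\lambda_n\to0$, noise terms with $\|e_n\|_2=o(\lambda_n)$, and corresponding solutions of (1.2) that have exactly $k$ atoms, with positions and amplitudes converging to those of $\mu$.

The *critical separation* $\Delta_w(k)$ is the infimum of those $\Delta$ for which every $\Delta$-separated measure with at most $k$ atoms is support-stable. It is $+\infty$ if there is no such $\Delta$.

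The definition is deliberately weak. One sequence suffices, and the noise may be zero.

### 2.2 A Lower Bound for Every Weight

**Theorem 2.2.** There are absolute constants $c,k_0>0$ such that, for every weight $w$ and every $k\ge k_0$,
$$\Delta_w(k)\ge c\,k^{1/6}.$$
More precisely, there is a $ck^{1/6}$-separated measure with at most $k$ atoms whose correlation-based interpolant is not valid, and which is therefore not support-stable. It is either a single dipole or a square lattice of dipoles at a common depth.

The weight may depend on $k$ and on all three coordinates. We assume no symmetry, monotonicity or growth condition.

### 2.3 Matching Upper Bounds

Set $\|q\|_*=\|q\|_2+\sup_{\mathbb H}|u_q|/w$. For $w=1/z$ this norm is equivalent to $\|q\|_2$, by Cauchy–Schwarz.

**Theorem 2.3.** Let $w=z^{-\gamma}$ with $1/2<\gamma\le1$. There are constants $c,C,k_0$, independent of $\gamma$, such that for $k\ge k_0$
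$$c\,k^{\frac{\gamma}{4-2\gamma}}\le\Delta_w(k)\le C\max\Big\{k^{\frac{\gamma}{4-2\gamma}},\ (2\gamma-1)^{-2}\Big\}.$$
The lower bound is witnessed by a positive measure whose interpolant is not valid.

If $\mu$ has at most $k$ atoms and its separation is at least the upper bound, then its interpolant is valid. Moreover, there is $\varepsilon_0>0$, depending on $\mu$ and $\gamma$, such that (1.2) has a unique solution whenever $\lambda\le\varepsilon_0$ and $\|e\|_*\le\varepsilon_0\lambda$. This solution has as many atoms as $\mu$, with position and amplitude errors $O(\lambda)$.

**Corollary 2.4.** As $k\to\infty$,
$$\Delta_{1/z}(k)\asymp k^{1/2},\qquad\inf_w\Delta_w(k)\asymp k^{1/6}.$$
The second rate is attained by $w=z^{-\gamma}$ with $\gamma=\frac12+\frac1{2\log(\mathrm ek)}$.

*Proof.* The first claim is Theorem 2.3 with $\gamma=1$. For the second, put $s=2\gamma-1=1/\log(\mathrm ek)$. Then
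$$\frac{\gamma}{4-2\gamma}=\frac{1+s}{6-2s}\le\frac16+\frac s3 .$$
Since $k^{s/3}\le C$ and $s^{-2}\le Ck^{1/6}$, Theorem 2.3 matches Theorem 2.2. ∎

### 2.4 Deep Ghost Sources Under Unit Normalization

For the normalization used in [1] we can describe the failure. The noiseless program is exact, but arbitrarily weak regularization creates a source far below all the true ones.

**Theorem 2.5.** There are absolute constants $c,C>0$ with the following property. Let $w=1/z$, $\Delta\ge C$ and $N=\lceil C\Delta\rceil$. Let $\mu$ have arbitrary positive amplitudes at the points $(\Delta j,1)$, $j\in\{0,\dots,N-1\}^2$.

(a) The measure $\mu$ is the unique solution of (1.1).

(b) There is $\varepsilon_0>0$, depending on $\mu$, such that the following holds whenever $\lambda\le\varepsilon_0$ and $\|e\|_2\le\varepsilon_0\lambda$. Problem (1.2) has a solution, and every solution has nonzero mass at depths greater than $c\Delta^2$.

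In particular, our lower bounds concern the certificate of [1] and support stability. They are not lower bounds for noiseless recovery, and they do not say that the spurious mass is large.

### 2.5 Discretization

The lower bound persists with finitely many electrodes.

**Corollary 2.6.** Fix $w$ and the measure $\mu$ given by Theorem 2.2. Replace the $L^2$ inner product by its Riemann sum on a finite square grid centered at the origin. If the grid is fine enough and wide enough, then $\mu$ is not support-stable for the sampled problem with weight $w$.

*Proof.* Choose $\eta$ with $|u(\eta)|>w(\eta)$. The value $u(\eta)$ is obtained by solving a nonsingular linear system, and it depends continuously on finitely many inner products of lead fields and their derivatives. The integrands are continuous and $O(|t|^{-6})$, so the Riemann sums converge and the strict inequality persists. The proof of Proposition 3.1(a) below applies unchanged to the sampled inner product. ∎

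### 2.6 Related Work

#### 2.6.1 Dual Certificates and Support Stability

Certificates that interpolate signs with vanishing derivatives go back to Candès and Fernandez-Granda [2]. So does the division into near and far regions that we use for the upper bounds. Duval and Peyré [3] identified the interpolant (2.1), their vanishing-derivative precertificate, as the object that governs support stability. Its discrete ancestor is the criterion of Fuchs [4]. Proposition 3.1 adapts [3] to our noncompact domain and is not a new principle. Theorem 2.5(a) uses a window to improve the decay of a kernel, an idea present in both [1] and [2].

#### 2.6.2 Separation Conditions

Poon, Keriven and Peyré [5] and Butucea, Delmas, Dutfoy and Hardy [6] treat general continuous dictionaries. Their sufficient separations may grow with the number of sources. Theorem 2.2 exhibits a physical model in which polynomial growth is necessary for support stability.

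Ferreira Da Costa and Dai [7] prove a converse for spectral super-resolution, and Ferreira Da Costa and Chi [8] study the support stability of two spikes in deconvolution. Both works concern translation-invariant problems and thresholds of the order of the kernel width.

#### 2.6.3 Weighted Sparse Source Localization

Depth weights for sparse EEG estimators are designed and compared numerically by Koulouri et al. [9]. Pieper, Tang, Trautmann and Walter [10] prove single-source recovery for the Helmholtz equation with a suitable weight. Elvetun and Nielsen prove weighted $\ell_1$ recovery for discretized elliptic problems, for one source [11] and for well-separated sources and sinks [12]. The regularized analysis in [11] also modifies the data term, which places it outside (1.2).

These works analyze particular weights. We know of no earlier separation lower bound that holds for all weights, nor of an earlier determination of either rate in Corollary 2.4.

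## 3 Proof of the Main Results

### 3.1 Dual Certificates

Let $X\subset\mathbb H$ be relatively closed, with $\Theta$ in its interior. A function $u_q$ satisfying (2.1) is *nondegenerate on $X$* if, for some $\beta>0$,
$$|u_q|/w\le1-\beta\min\{1,\operatorname{dist}(\cdot,\Theta)^2\}\quad\text{on }X.$$

The *scaled residual* of a measure $\nu$ is $q=(y+e-\Phi\nu)/\lambda$. Among measures supported in $X$, the measure $\nu$ minimizes (1.2) if and only if
$$|u_q|\le w\ \text{ on }X,\qquad\int u_q\,d\nu=\|\nu\|_w.\tag{3.1}$$
Necessity follows from the variations $\nu+t\delta_\eta$ and $(1+t)\nu$, and sufficiency follows from convexity. All minimizers have the same scaled residual, because the squared norm is strictly convex.

**Proposition 3.1** (Proof in Appendix A). Let $u_{q_0}$ be the correlation-based interpolant of $\mu$.

(a) If $\mu$ is support-stable, then $u_{q_0}$ is valid.

(b) Suppose that $w=z^{-\gamma}$ with $1/2<\gamma\le1$, and that $u_{q_0}$ is nondegenerate on $X$. If $\lambda$ and $\|e\|_*/\lambda$ are small enough, then (1.2) restricted to $X$ has a unique solution. It has $k$ atoms, with parameter errors $O(\lambda)$. Its scaled residual satisfies $\|q-q_0\|_*=O(\lambda+\|e\|_*/\lambda)$.

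### 3.2 Correlation-Based Certificates

Let $o=(0,0,1)$. For $\theta=(x,z)$ write $\bar\theta=(x,-z)$ and $T_\theta\eta=(\eta-(x,0))/z$, so that $T_\theta\theta=o$. We abbreviate $T_{\theta_i}$ to $T_i$. The semigroup property of the Poisson kernel gives
$$8\pi\langle g_\theta,g_\eta\rangle=G(\eta-\bar\theta),\qquad G(\zeta)=\frac{4\zeta_3}{|\zeta|^3}.$$
Let $\mathcal V$ be the space of harmonic functions
$$f(\theta)=a\,G(\theta+o)+b\cdot\nabla G(\theta+o),\qquad a\in\mathbb R,\ b\in\mathbb R^3,$$
with norm $\|f\|=|a|+|b|$. By homogeneity of $G$, the candidates for the interpolant are exactly the sums $\sum_if_i\circ T_i$ with $f_i\in\mathcal V$.

On the vertical axis $G=4\zeta_3^{-2}$. Using rotational symmetry and harmonicity, we find at $o$
$$f=a-b_3,\qquad\partial_zf=-a+\tfrac32b_3,\qquad\nabla_xf=-\tfrac34(b_1,b_2),\qquad\partial_z^2f=\tfrac32a-3b_3 .$$
Thus taking the jet at $o$ is an isomorphism from $\mathcal V$ to $\mathbb R^4$. Writing $\nabla_x^2$ for the horizontal Laplacian, we also obtain
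$$a=3f(o)+2\partial_zf(o),\qquad\nabla_x^2f(o)=\tfrac32f(o)+3\partial_zf(o).\tag{3.2}$$
For $\|f\|\le1$ and $\theta\in\mathbb H$ we have
$$|f(\theta)|\le\frac{C(z+1)}{|\theta+o|^3}\le\frac{C}{|\theta+o|^2},\qquad|\nabla f(\theta)|\le\frac C{|\theta+o|^3},\qquad|\partial_z^2f(\theta)|\le\frac C{|\theta+o|^4}.\tag{3.3}$$

If $\sum_if_i\circ T_i$ vanishes on $\mathbb H$, then by analyticity it vanishes away from the points $\bar\theta_i$. A nonzero summand is unbounded near its own point $\bar\theta_i$, so every $f_i$ is zero. Hence the $g_{\theta_i}$ and their first derivatives are linearly independent. Their Gram matrix is invertible, and (2.1) has a unique solution in their span.

The proofs rest on three lemmas. The first extracts information about an arbitrary weight from single sources. Let $f_\theta\in\mathcal V$ have the jet $(w(\theta),z\nabla w(\theta))$ at $o$. Then $f_\theta\circ T_\theta$ is the interpolant of $\delta_\theta$, and
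$$\|f_\theta\|\asymp w(\theta)+z|\nabla w(\theta)|.$$
Let $\bar w(x,r)$ be the mean of $w$ over the box
$$B(x,r)=\{(x',z'):|x'-x|_\infty\le2r,\ r\le z'\le2r\}.$$
Finally, define
$$\chi(x)=\exp\big(-\sqrt{1+|x|^2}\big),\qquad W(z)=\int_{\mathbb R^2}w(x,z)\chi(x)\,dx .$$

**Lemma 3.2.** Suppose that the interpolant of every single source is valid. Then $W$ is finite and $C^1$, and
$$W(z')\le2(z/z')^{1/2}W(z)\qquad(0<z\le z'\le1).\tag{3.4}$$
For $0<z\le1/2$,
$$\int\bar w(x,z)\chi(x)\,dx\le CW(z),\qquad cW(z)\le\int\|f_{(x,z)}\|\,\chi(x)\,dx\le CW(z).\tag{3.5}$$

The second lemma describes interpolation on the lattice
$$\theta_j=(\Delta j,1),\qquad j\in\{0,\dots,N-1\}^2.\tag{3.6}$$
For $f\in\mathcal V$, let $L_jf$ be the sum $\sum_if_i\circ T_i$ that has the same jet as $f\circ T_j$ at $\theta_j$, and zero jet at every other site.

**Lemma 3.3.** There is an absolute constant $\Delta_0$ such that the following holds for $\Delta\ge\Delta_0$, $1\le N\le\Delta^4$ and $M=N\Delta$. Let $f\in\mathcal V$ have coefficients $(a,b)$. For each $j$ there is a number $A$, with $|A-a|\le\Delta^{-2}\|f\|$, such that for $\eta\in B(0,M)$
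$$\big|L_jf(\eta)-A\,G(\eta-\bar\theta_j)-b\cdot\nabla G(\eta-\bar\theta_j)\big|\le C\Delta^{-1}M^{-3}\|f\|.\tag{3.7}$$
Moreover,
$$\frac1{|B(0,M)|}\int_{B(0,M)}|L_jf|\ \ge\ c\big(M^{-2}|A|+M^{-3}\|f\|\big).\tag{3.8}$$

The third lemma produces certificates. Let $U_\gamma\in\mathcal V$ have the same jet at $o$ as $z^{-\gamma}$. By (3.3), we can fix a compact box $\mathcal N\subset\mathbb H$, with $o$ in its interior, such that $z^\gamma|U_\gamma|\le1/2$ outside $\mathcal N$ for all $\gamma\in[1/2,1]$. Fix also a compact box $\mathcal N'\subset\mathbb H$ with $\mathcal N$ in its interior.

**Lemma 3.4** (Proof in Appendix B). There is an absolute constant $\epsilon>0$ with the following property. Let $w=z^{-\gamma}$ with $s=2\gamma-1\in(0,1]$, and let $S:\mathcal V\to\{u_q:q\in L^2\}$ be linear. For $f_1,\dots,f_k\in\mathcal V$ put
$$u=\sum_jw(\theta_j)\,(Sf_j)\circ T_j,\qquad E_i=u-w(\theta_i)\,f_i\circ T_i .$$
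Assume that whenever $\max_j\|f_j\|\le1$,

(i) $|E_i|\le\epsilon sw$ on $T_i^{-1}\mathcal N'$ for every $i$;

(ii) $\min_i|E_i|\le\epsilon w$ on $X$.

Then, for every sign pattern, the $f_j$ can be chosen so that $u$ satisfies (2.1) and is nondegenerate on $X$.

When $S$ is the identity, this $u$ is the correlation-based interpolant.

### 3.3 Proof of Lemma 3.2

The nonnegative function $w-f_\theta\circ T_\theta$ vanishes at $\theta$, so its horizontal Laplacian is nonnegative there. By (3.2),
$$\tfrac32w+3z\,\partial_zw\le z^2\nabla_x^2w\qquad\text{on }\mathbb H.\tag{3.9}$$

To integrate this inequality we need growth bounds. All norms on $\mathcal V$ are equivalent, so averaging $|f_\theta\circ T_\theta|\le w$ over $B(x,z)$ gives
$$\|f_\theta\|\le C\,\bar w(x,z).\tag{3.10}$$
Next, $p(\eta)=|\eta-\bar\theta|^5f_\theta(T_\theta\eta)$ is a polynomial of degree at most three in $\eta$. On the fixed box $B(0,1)$ it is bounded by $C_w(1+|\theta|)^5$, where $C_w$ depends only on $w$. Its coefficients obey a bound of the same form. Therefore
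$$(2z)^5w(\theta)=p(\theta)\le C_w'(1+|\theta|)^8 .$$
Together with (3.10), this shows that $w$ and $\nabla w$ grow at most polynomially in $x$, locally uniformly in $z$. Hence $W$ is finite and $C^1$.

The function $\sqrt{1+|x|^2}$ is convex and 1-Lipschitz. It follows that
$$\nabla_x^2\chi\le\chi,\qquad\chi(x+v)\le\exp(|v|)\,\chi(x).\tag{3.11}$$
Multiply (3.9) by $\chi(x)\psi(x/R)$, where $\psi\ge0$ is smooth, compactly supported and equal to one near the origin. Integrate by parts twice and let $R\to\infty$. We obtain $\frac32W+3zW'\le z^2W$. Equivalently,
$$\kappa(z):=-\frac{zW'(z)}{W(z)}\ge\frac12-\frac{z^2}3 .$$
Integrating against $dz/z$ proves (3.4), since $\exp(1/6)<2$.

For $z\le1/2$, Fubini's theorem, (3.11) and (3.4) give
$$\int\bar w(x,z)\chi(x)\,dx\le C\max_{[z,2z]}W\le CW(z).$$
The rest of (3.5) follows from (3.10) and from $\|f_\theta\|\ge c\,w(\theta)$. ∎

### 3.4 Proof of Lemma 3.3

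Identify jets with elements of $\mathcal V$. The equations defining $L_jf=\sum_if_i\circ T_i$ become
$$f_i+\sum_{l\ne i}P_{il}f_l=\delta_{ij}f,$$
where $\|P_{il}\|\le C(\Delta|i-l|)^{-3}$ by (3.3).

Give $\mathcal V^{N^2}$ the norm $\sum_i(1+|i-j|)\|f_i\|$. Since $1+|i-j|\le(1+|i-l|)(1+|l-j|)$, the norm of $P$ is at most
$$C\Delta^{-3}\max_l\sum_{i\ne l}\frac{1+|i-l|}{|i-l|^3}\le C\Delta^{-3}\log(2N)\le\tfrac12\Delta^{-2}.$$
The last step uses $N\le\Delta^4$ and $\Delta\ge\Delta_0$. The Neumann series now gives
$$\sum_i(1+|i-j|)\,\|f_i-\delta_{ij}f\|\le\Delta^{-2}\|f\|.\tag{3.12}$$

Let $(a_i,b_i)$ be the coefficients of $f_i$, and set $A=\sum_ia_i$. Then $|A-a|\le\Delta^{-2}\|f\|$.

If $\eta\in B(0,M)$, all the points $\eta-\bar\theta_i$ lie in the half-space $\zeta_3\ge M$, where $|\nabla G|\le CM^{-3}$. In particular,
$$|G(\eta-\bar\theta_i)-G(\eta-\bar\theta_j)|\le CM^{-3}\Delta|i-j|.$$
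The left side of (3.7) is therefore at most
$$CM^{-3}\sum_i(1+\Delta|i-j|)\,\|f_i-\delta_{ij}f\|,$$
and (3.7) follows from (3.12).

Let $B'=[-1,1]^2\times[3/2,2]$. The set $\bar\theta_j+MB'$ lies in $B(0,M)$ and occupies a fixed fraction of its volume. The function $G$ and its three partial derivatives are linearly independent on $B'$, and they are homogeneous of degrees $-2$ and $-3$ respectively. By (3.7), the mean in (3.8) is at least
$$c\big(M^{-2}|A|+M^{-3}|b|\big)-C\Delta^{-1}M^{-3}\|f\|.$$
Since $|A|+|b|\ge\|f\|/2$, the negative term can be absorbed when $\Delta_0$ is large. ∎

### 3.5 Proof of Theorem 2.2

Let $\delta\in(0,1)$ be a small absolute constant, to be fixed below. Set
$$N=\lfloor\sqrt k\rfloor,\qquad\Delta=\delta N^{1/3},\qquad M=N\Delta=\delta^{-3}\Delta^4 .$$
By taking $k_0$ large in terms of $\delta$, we may assume that $\Delta$ exceeds any given absolute constant and that $N\le\Delta^4$. The constants $c,C$ below do not depend on $\delta$.

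Suppose that the interpolant is valid for every single source, and for every sign pattern on every lattice
$$\theta_j=(x+\Delta zj,\ z),\qquad j\in\{0,\dots,N-1\}^2,\quad(x,z)\in\mathbb H.$$
These lattices are $\Delta$-separated and have at most $k$ points. By Proposition 3.1(a), it suffices to derive a contradiction.

#### Two Inequalities for the Weight

The interpolant for the signs $\xi$ is $\sum_j\xi_j(L_jf_{\theta_j})\circ T_{(x,z)}$. Maximizing over the signs at each point gives
$$\sum_j\big|(L_jf_{\theta_j})\circ T_{(x,z)}\big|\le w.$$
By (3.2), the first coefficient of $f_\theta$ is $a(\theta)=3w(\theta)+2z\,\partial_zw(\theta)$. Average the last display over $B(x,Mz)$ and apply (3.8). This yields
$$\sum_j\|f_{\theta_j}\|\le CM^3\,\bar w(x,Mz),$$
$$\sum_j|a(\theta_j)|\le CM^2\,\bar w(x,Mz)+\Delta^{-2}\sum_j\|f_{\theta_j}\|.$$

Fix $z\le1/(2M)$ and integrate both inequalities against $\chi(x)\,dx$. The shifts $\Delta zj$ have length at most one, so by (3.11) they change $\chi$ by a bounded factor. Also,
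$$\int|a(x,z)|\chi(x)\,dx\ge|3W(z)+2zW'(z)|=|3-2\kappa(z)|\,W(z).$$
Using (3.5) and $M^2=N^2\Delta^2$, we conclude that for all $z\le1/(2M)$,
$$\frac{W(Mz)}{W(z)}\ge\frac c{\Delta^2M}=c\,\delta^{-3/2}M^{-3/2},\tag{3.13}$$
$$|3-2\kappa(z)|\le C\Delta^2\,\frac{W(Mz)}{W(z)}+C\Delta^{-2}.\tag{3.14}$$

#### Improving the Decay Exponent

We use (3.14) twice, together with the identity
$$\frac{W(Mz)}{W(z)}=\exp\Big(-\int_z^{Mz}\kappa(r)\,\frac{dr}r\Big).$$

First, (3.4) bounds this ratio by $2M^{-1/2}$. Hence, if $\delta$ is small and $\Delta$ is large,
$$|3-2\kappa(z)|\le C\delta^{3/2}+C\Delta^{-2}\le1\qquad\text{for }z\le1/(2M).$$
Thus $\kappa\ge1$ on this range.

It follows that the ratio is at most $M^{-1}$ for $z\le1/(2M^2)$. Since $\Delta^2/M\le\Delta^{-2}$, inequality (3.14) improves to
$$|3-2\kappa(z)|\le C\Delta^{-2}\qquad\text{for }z\le1/(2M^2).$$

Finally take $z=1/(2M^3)$. Because $M\le\Delta^5$, we obtain
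$$\frac{W(Mz)}{W(z)}\le M^{-3/2+C\Delta^{-2}}\le CM^{-3/2}.$$
This contradicts (3.13) once $\delta$ is a sufficiently small absolute constant. ∎

### 3.6 Proof of Theorem 2.3

#### The Lower Bound

Take positive amplitudes on the lattice (3.6), with $\Delta$ and $N$ as in Lemma 3.3. The interpolant is $u=\sum_jL_jU_\gamma$. The first coefficient of $U_\gamma$ is $3-2\gamma\ge1$, and $\|U_\gamma\|\le3$.

On $B(0,M)$ we have $G(\eta-\bar\theta_j)\ge cM^{-2}$. For large $\Delta$, (3.7) therefore gives $L_jU_\gamma\ge cM^{-2}$ on this box. Consequently,
$$u/w\ge cN^2M^{\gamma-2}=cN^\gamma\Delta^{\gamma-2}\qquad\text{on }B(0,M).\tag{3.15}$$

Choose $N=\lfloor\sqrt k\rfloor$ and $\Delta=\delta N^{\gamma/(2-\gamma)}$, with $\delta$ a small absolute constant. The exponent is at least $1/3$, so the hypotheses of Lemma 3.3 hold for $k\ge k_0$, uniformly in $\gamma$. The right side of (3.15) is at least $c/\delta>1$. The interpolant is not valid, and Proposition 3.1(a) gives the lower bound.

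#### The Upper Bound

We apply Lemma 3.4 with $S$ the identity and $X=\mathbb H$. Let $\Theta$ be $\Delta$-separated, with $\Delta\ge2$ and at most $k$ points. Fix $\eta=(x,z)$, put $D_j=|\eta-\bar\theta_j|$, and let $i$ minimize $D_j$. For $\max_j\|f_j\|\le1$, (3.3) gives
$$\frac{|E_i(\eta)|}{w(\eta)}\le Cz^\gamma\sum_{j\ne i}\frac{z_j^{2-\gamma}}{D_j^2}.$$
For $j\ne i$ we have
$$\Delta\max(z_i,z_j)\le|\bar\theta_i-\bar\theta_j|\le2D_j.$$
In particular $D_j\ge R_0:=\max(z,\Delta z_i/2)$.

The open planar discs with centers $x_j$ and radii $\Delta z_j/4$ are disjoint, because $|x_j-x_l|\ge(\Delta-1)\max(z_j,z_l)$. Consider the indices $j\ne i$ with $R\le D_j<2R$. Their discs have radius at most $R$ and lie within distance $3R$ of $x$. Comparing areas and applying Hölder's inequality, we get for these indices
$$\sum z_j^2\le(12R/\Delta)^2,\qquad\sum z_j^{2-\gamma}\le k^{\gamma/2}(12R/\Delta)^{2-\gamma}.$$
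Summing over $R=R_0,2R_0,4R_0,\dots$ yields
$$\frac{|E_i(\eta)|}{w(\eta)}\le Ck^{\gamma/2}\Delta^{\gamma-2}(z/R_0)^\gamma.\tag{3.16}$$

Now assume $\Delta\ge K\max\{k^{\gamma/(4-2\gamma)},s^{-2}\}$, where $s=2\gamma-1$ and $K$ is a large absolute constant. Then (3.16) is at most $C/K$, which proves (ii).

If $\eta\in T_i^{-1}\mathcal N'$ for some $i$, then $z\le D_i\le Cz_i$, while $D_j\ge(\Delta-C)z_i$ for $j\ne i$. So $i$ is the minimizing index, and
$$(z/R_0)^\gamma\le C\Delta^{-1/2}\le Cs.$$
Thus (3.16) is at most $Cs/K$, which proves (i). The interpolant is nondegenerate on $\mathbb H$, and Proposition 3.1(b) completes the proof. ∎

### 3.7 Proof of Theorem 2.5

For $\eta=(x,z)$ define $D_j$ and $i$ as in Section 3.6. If $j\ne i$, then $D_j\ge\max(\Delta|i-j|/2,\ z+1)$. Comparison with an integral gives
$$\sum_{j\ne i}D_j^{-3}\le\frac C{\Delta^2(z+1)}.\tag{3.17}$$
As before, $i$ is the minimizing index throughout $T_i^{-1}\mathcal N'$ when $\Delta$ is large.

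**Part (a).** Let $R=\Delta^{2/3}$ and define the window
$$Sf(x,z)=f(x,z)-2f(x,z+R)+f(x,z+2R).$$
This is again the harmonic extension of an $L^2$ function. For $\|f\|\le1$, (3.3) gives
$$z|Sf-f|\le\frac{Cz}{(z+R)^2}\le\frac CR,\qquad|Sf(\theta)|\le\frac{CR^2}{|\theta+o|^4}.$$
Since $z\le D_j$, (3.17) implies
$$|E_i|/w\le C/R+CR^2\Delta^{-2}\le C\Delta^{-2/3}.$$
For large $\Delta$, Lemma 3.4 provides a function $u_q$ that satisfies (2.1) and is nondegenerate on $\mathbb H$. Every feasible $\nu$ then obeys
$$\|\nu\|_w\ge\int u_q\,d\nu=\langle q,y\rangle=\|\mu\|_w .$$
Equality forces $\nu$ to be supported on $\Theta$, and linear independence gives $\nu=\mu$.

**Part (b).** Take $S$ to be the identity. By (3.3) and (3.17),
$$|E_i|/w\le Cz(z+1)\sum_{j\ne i}D_j^{-3}\le Cz\Delta^{-2}.$$
By Lemma 3.4, the correlation-based interpolant $u_{q_0}$ is nondegenerate on $X=\{z\le c\Delta^2\}$, provided that $c$ is small and $\Delta$ is large. On the other hand, if the constant in the theorem is large, then $N\le\Delta^4$ and (3.15) gives a point $\eta$ with $u_{q_0}(\eta)>w(\eta)$.

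For small $\varepsilon_0$, Proposition 3.1(b) shows that the problem restricted to $X$ has a unique solution, and that its scaled residual still satisfies $u_q(\eta)>w(\eta)$. By (3.1), this solution does not solve the unrestricted problem. Hence no solution of (1.2) is supported in $X$.

It remains to prove existence. We have $zu_q\in C_0(\mathbb H)$ for every $q\in L^2$. This is immediate for continuous $q$ of compact support, and it extends by density because $z|u_q|\le\|q\|_2$. So $\Phi$ is weak-* to weak continuous on the space of measures with $\|\nu\|_w<\infty$, and the direct method gives a minimizer in that space. The minimizer satisfies (3.1), and is therefore supported on the compact set $\{z|u_q|=1\}$. ∎

## 4 Conclusion and Future Work

For normal dipoles in a half-space, the correlation-based certificate of [1] requires a worst-case separation of order $\sqrt k$. Changing the weight lowers this to $k^{1/6}$ and no further. The same limits hold for the support stability of weighted total-variation regularization with a least-squares data term.

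These results do not conflict with the one-dimensional theorems of [1], or with its three-source experiments. Our model allows arbitrary ratios of depths, whereas a real head bounds them, and we have not treated curved layered conductors or free dipole orientations. The lower bound also leaves open two ways to do better: filtering the data before fitting, and choosing the weight from the data.

## Appendix A: Proof of Proposition 3.1

Let $p_0\in\mathbb R^{4k}$ list the true amplitudes and positions. For $p=(m_i',\theta_i')_{i\le k}$ near $p_0$, define
$$F(p)=\sum_im_i'g_{\theta_i'},\qquad J(p)=\sum_i\xi_im_i'w(\theta_i'),\qquad\Gamma_p=DF(p).$$
The operator $\Gamma=\Gamma_{p_0}$ is injective by Section 3.2. The equation $\Gamma_p^*q=\nabla J(p)$ states that $u_q$ satisfies (2.1) at the points $\theta_i'$. In particular,
$$q_0=\Gamma(\Gamma^*\Gamma)^{-1}\nabla J(p_0).$$

Suppose that $\|e\|_2\le\lambda$, and that $p$ is close to $p_0$ and satisfies
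$$\Gamma_p^*\big(y+e-F(p)\big)=\lambda\nabla J(p).\tag{A.1}$$
Put $d=p_0-p$. Since $y-F(p)=\Gamma d+O(|d|^2)$, we have
$$\Gamma^*\Gamma d=\lambda\nabla J(p_0)+O\big(\|e\|_2+\lambda|d|+|d|^2\big).$$
It follows that $|d|=O(\lambda)$, and then that the scaled residual satisfies
$$q=\frac{e+\Gamma d+O(|d|^2)}\lambda=q_0+O\big(\lambda+\|e\|_2/\lambda\big)\quad\text{in }L^2.\tag{A.2}$$

**Part (a).** For large $n$, the solutions in Definition 2.1 satisfy the stationarity equation (A.1). By (A.2) their scaled residuals converge to $q_0$. Each residual satisfies $|u_{q_n}|\le w$ by (3.1), so $|u_{q_0}|\le w$.

**Part (b).** Equation (A.1) is $C^1$ in $(p,\lambda,e)$, and its derivative in $p$ at $(p_0,0,0)$ is $-\Gamma^*\Gamma$. The implicit function theorem gives a solution $p$ near $p_0$ for small $\lambda$ and $e$.

The kernel $G(\eta-\bar\theta)$ and its $\theta$-derivatives are $O((1+|\eta|)^{-2})$, locally uniformly in $\theta$. Hence $g_\theta$ and its derivatives up to order two are locally bounded in $\|\cdot\|_*$. So (A.2) also holds in that norm, with $\|e\|_*$ in place of $\|e\|_2$.

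By nondegeneracy, $\xi_iu_{q_0}/w$ is positive and has negative definite Hessian on a small closed ball about $\theta_i$. On the rest of $X$, the ratio $|u_{q_0}|/w$ is bounded away from one. Both properties pass to $u_q$ when $\|q-q_0\|_*$ is small, because $L^2$ convergence implies local $C^2$ convergence of harmonic extensions.

By (A.1), $\xi_iu_q/w$ has value one and zero gradient at $\theta_i'$. Thus $|u_q|<w$ on $X$ except at the points $\theta_i'$, and the measure with parameters $p$ satisfies (3.1). Any other minimizer has the same residual, so it is supported on the same points. Linear independence gives uniqueness. ∎

## Appendix B: Proof of Lemma 3.4

#### A Single Source

We first show that, on all of $\mathbb H$,
$$0\le z^\gamma U_\gamma(\theta)\le1-\frac{s\,|\theta-o|^2}{4(1+|\log z|)\,|\theta+o|^2}.\tag{B.1}$$
Write $Q_\gamma=z^\gamma U_\gamma$, and set
$$h=\frac2{z+1},\qquad\tau=\frac{z+1}{|\theta+o|},\qquad\ell=\tfrac12|\log z|,\qquad\sigma=\operatorname{sech}\ell.$$
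Then $0<h<2$, $0<\tau\le1$, $z=(2-h)/h$ and $\sigma^2=h(2-h)$. We will also use
$$\mathrm e^\ell\sigma=1+\tanh\ell\le1+\ell.$$
The jet formulas of Section 3.2 give
$$U_1=G(\theta+o)=h^2\tau^3,\qquad U_{1/2}=(2G+\partial_3G)(\theta+o)=\tfrac12h^2\big[(4+h)\tau^3-3h\tau^5\big].$$
Both functions are nonnegative. Moreover, $Q_1=\sigma^2\tau^3$ and $U_\gamma=(1-s)U_{1/2}+sU_1$.

The $\tau$-derivative of $U_{1/2}$ has the sign of $4+h-5h\tau^2$. If $z\ge1$, then $h\le1$ and the maximum over $\tau$ occurs at $\tau=1$. This gives $Q_{1/2}\le\sigma^3$. If $z\le1$, the maximum occurs at $\tau^2=(4+h)/(5h)$, and
$$Q_{1/2}^2\le(2-h)\Big(\frac{4+h}5\Big)^5\le1$$
by the arithmetic–geometric mean inequality.

For $z\le1$ we deduce
$$Q_\gamma=\mathrm e^{-s\ell}\big[(1-s)Q_{1/2}+s\,\mathrm e^\ell Q_1\big]\le\frac{1-s+s(1+\ell)\sigma\tau^3}{1+s\ell}\le1-s(1-\sigma\tau^3).$$
For $z\ge1$ we deduce
$$Q_\gamma=\mathrm e^{-(1-s)\ell}\big[(1-s)\mathrm e^\ell Q_{1/2}+sQ_1\big]\le\frac{(1-s)(1+\ell)+s\sigma\tau^3}{1+(1-s)\ell}\le1-\frac{s(1-\sigma\tau^3)}{1+\ell}.$$
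Finally, $1-\sigma^2=(z-1)^2/(z+1)^2$ and $1-\tau^2=|x|^2/|\theta+o|^2$. Hence
$$1-\sigma\tau^3\ge\tfrac12\max(1-\sigma^2,\,1-\tau^2)\ge\frac{|\theta-o|^2}{4|\theta+o|^2},$$
which proves (B.1).

#### Several Sources

Put $v_i=E_i\circ T_i^{-1}/w(\theta_i)$. Since $w\circ T_i^{-1}=w(\theta_i)\,w$, we have
$$(u/w)\circ T_i^{-1}=z^\gamma(f_i+v_i).$$
Each $v_i$ is harmonic and depends linearly on $(f_j)$. Hypothesis (i) and the interior estimates for harmonic functions give
$$\|v_i\|_{C^2(\mathcal N)}\le C\epsilon s\max_j\|f_j\|.$$

Equations (2.1) require $f_i+v_i$ and $\xi_iU_\gamma$ to have the same jet at $o$. In the norm $\max_j\|f_j\|$, this linear system differs from the identity by an operator of norm at most $C\epsilon s$. For small $\epsilon$ it has a solution with
$$\max_i\|f_i-\xi_iU_\gamma\|\le C\epsilon s.$$

The function $f_i+v_i-\xi_iU_\gamma$ has zero jet at $o$, and its $C^2(\mathcal N)$ norm is at most $C\epsilon s$. By Taylor's theorem it is bounded by $C\epsilon s|\theta-o|^2$ on $\mathcal N$. Together with (B.1), this gives
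$$z^\gamma|f_i+v_i|\le1-(c-C\epsilon)\,s\,|\theta-o|^2\qquad\text{on }\mathcal N.$$

Now let $\eta\in X$ lie outside all the sets $T_i^{-1}\mathcal N$. By (ii) there is an index $i$ with $|E_i(\eta)|\le C\epsilon\,w(\eta)$. The choice of $\mathcal N$ and (3.3) then give
$$|u(\eta)|/w(\eta)\le\tfrac12+C\epsilon.$$
For a sufficiently small absolute constant $\epsilon$, the last two bounds show that $u$ is nondegenerate on $X$. ∎
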